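# The Best Rate of Posterior Normality for Poisson Point Processes under Smooth Priors

Claude

*Autonomous unpublished manuscript*

**Summary.** A sample of size $n$ is drawn from a Poisson point process on the unit $q$-cube, and the centered and rescaled posterior process is compared, in the uniform norm, with the corresponding Wiener process. Suppose the prior selects rate functions of Hölder class $C^r$. Then, at almost every nonzero intensity selected by the prior, the distance between the two laws is at least of order $n^{-1/(4r+2)}$, whatever the centering. For analytic rate functions it is at least of order $(\log n)^{-1/2}$. For each $r\ge1$ and for the analytic class, we construct a fixed prior which attains the bound up to a power of $\log n$ or $\log\log n$, respectively. It does so in every dimension and at every finite intensity measure with atomless marginals, including the singular ones.

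## 1. Introduction and Preliminaries

### 1.1. Introduction

Lo (1982) showed that the weighted gamma priors are conjugate for Poisson point processes. His Proposition 4.1 adds that their posterior processes on $[0,1]^q$ have a Wiener limit whenever the true intensity measure is finite and continuous. The true measure need not have a rate function. These priors, however, select only discrete measures, and a statistician who believes in a smooth rate function needs other priors, such as the kernel mixtures of Lo and Weng (1989). We ask how much of the limit theorem can be kept when a given amount of smoothness is required of the prior.

The closest earlier results concern priors on probability densities. Castillo and Nickl (2014) proved a limit theorem for the posterior distribution function when $q=1$. Their priors depend on $n$, and the true density is bounded away from zero and Hölder of order greater than $1/2$. Castillo (2017) and Castillo and Mismer (2021) treated Pólya trees, again at Hölder densities, and Agapiou and Castillo (2024) treated heavy-tailed series priors in white noise. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) showed that natural priors can fail even for a linear functional.

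Rates of convergence are known in some cases. For the Bayesian bootstrap and the Dirichlet prior on the line, they follow from the strong approximations of Lo (1987) and Ray and van der Vaart (2021). Rosa (2026) gives rates for real functionals in white noise and histogram models. All of these works study particular priors. We know of none that determines the best rate over all priors of a given smoothness.

Let $C^r$, $r>0$, be the Hölder class on the cube, consisting of the $r$ times continuously differentiable functions when $r$ is an integer. Let $C^\omega$ be the class of functions real analytic in a neighborhood of the cube. Put

$$D_n=n^{1/(2r+1)}\quad(r>0),\qquad\qquad D_n=\log n\quad(r=\omega).$$

We show that, for $r\ge1$ and for $r=\omega$, the best rate available to a prior on $C^r$ is $D_n^{-1/2}$, up to a power of $\log D_n$. This order does not depend on $q$. The lower bound holds at the intensities which the prior itself selects, while the upper bound holds at all finite continuous intensities. Thus it costs at most a power of $\log D_n$ to keep the whole range of true measures in Lo's theorem.

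In Sect. 2 we construct the priors. In Sect. 3 we bound their posteriors for any sample which has no ties and has $O(n)$ points. The upper bound is proved in Sect. 4. Sect. 5 contains the lower bound, which holds for all $r>0$, and shows that rectangles cannot be replaced by arbitrary Borel sets. Sect. 6 treats Bayes estimates and credible bands. We do not determine the power of the logarithm, nor whether the lower bound is attained when $r<1$. The priors are meant as existence proofs and not as computational proposals.

### 1.2. Some Preliminaries on Distances and Normal Approximation

Let $I=[0,1]^q$. For a finite signed measure $\mu$ on $I$, write $\mu(f)=\int f\,d\mu$, $\mu(t)=\mu([0,t])$ and $\|\mu\|=\sup_{t\in I}|\mu(t)|$. For functions, $\|\cdot\|$ is the uniform norm. The sample is $N_1,\dots,N_n$. We put $S=\sum N_i$ and $\bar N=S/n$.

**Definition 1.1.** A finite measure is *continuous* if it gives no mass to any hyperplane $\{x_l=c\}$. The sample is *tie-free* if no such hyperplane contains two points of $S$.

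A sample from a continuous intensity measure is almost surely tie-free. Let $\Pi$ be a prior on continuous rate functions $\lambda\ge0$, and put $\nu(dx)=\lambda(x)\,dx$. The posterior always means the version given by Bayes' formula,

$$\Pi_n(d\lambda)\ \propto\ e^{-n\nu(I)}\prod_{x\in S}\lambda(x)\ \Pi(d\lambda).\tag{1.1}$$

Its expectation is denoted by $E_n$. The *posterior process* is $X_n=\sqrt n(\nu-\bar N)$ under $\Pi_n$, with the sample held fixed.

For continuous $\mu$, let $W_\mu$ be the centered Gaussian process with $EW_\mu(f)W_\mu(f')=\mu(ff')$. We take $W_\mu(t)=W_\mu(1_{[0,t]})$ to have continuous paths. For processes indexed by $I$, put

$$d(X,W)=\sup_h|Eh(X)-Eh(W)|,$$

where $h$ ranges over the functionals on bounded functions with $|h(x)-h(y)|\le\|x-y\|$. The bounded Lipschitz distance $d_0\le d$ is defined by also requiring $0\le h\le1$. Convergence to $W_\mu$ in either distance implies weak convergence in $D[0,1]^q$. We prove upper bounds for $d$ and lower bounds for $d_0$.

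The following is a form of the familiar interpolation argument for Stein kernels; compare Nourdin, Peccati and Viens (2014).

**Proposition 1.1.** *Let $Y,B$ be integrable random vectors in $\mathbb R^k$, and let $\tau$ be an integrable random matrix. Suppose that*

$$E(Y_i+B_i)\phi(Y)=E\sum_j\tau_{ij}\,\partial_j\phi(Y),\qquad i\le k,\tag{1.2}$$

*for all bounded $\phi$ with bounded continuous gradient. Let $\Gamma\sim N(0,\Sigma)$. If $h$ is 1-Lipschitz for the maximum norm and $\eta>0$, then*

$$|Eh(Y)-Eh(\Gamma)|\le E\max_i|B_i|+\sqrt{2\log 2k}\,\Big(2\eta+\frac{\sqrt k}{\eta}E\max_{i,j}|\tau_{ij}-\Sigma_{ij}|\Big).$$

*Proof.* Let $\zeta$ be a standard normal vector and $h_\eta(y)=Eh(y+\eta\zeta)$. Then $|h-h_\eta|\le\eta\sqrt{2\log2k}$, and $\sum_i|\partial_ih|\le1$ almost everywhere. For any matrix $K$,

$$\Big|\sum_{i,j}K_{ij}\partial_{ij}h_\eta(y)\Big|=\frac1\eta\Big|E\sum_i\partial_ih(y+\eta\zeta)(K\zeta)_i\Big|\le\frac{\sqrt{2k\log2k}}{\eta}\max_{i,j}|K_{ij}|.$$

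Take $\Gamma$ independent of $(Y,B,\tau)$ and put $Y^s=\sqrt s\,Y+\sqrt{1-s}\,\Gamma$. By (1.2) and Gaussian integration by parts,

$$\frac d{ds}Eh_\eta(Y^s)=\frac12E\sum_{i,j}(\tau_{ij}-\Sigma_{ij})\partial_{ij}h_\eta(Y^s)-\frac1{2\sqrt s}E\sum_iB_i\,\partial_ih_\eta(Y^s).$$

Integrate over $0<s<1$. □

## 2. The Smooth Priors

The weighted gamma family is closed under multiplication of the random measure by a positive weight. Our priors keep a one-sided form of this property: multiplying $\nu$ by one of countably many weights costs a controlled amount of prior probability. The weights are placed at the quantiles of a *pilot* measure, which can itself be updated. They can therefore follow a true measure however sharply it is concentrated.

Let $F$ be the distribution function whose density is proportional to $(\sin y/y)^4$. It extends to an entire function with $|F(y)|\le Ce^{5|\operatorname{Im}y|}$. Put $F_{00}=1$. For $j\ge1$ and $0\le k<2^j$, put

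$$F_{jk}(y)=F(k-2^jy),\qquad \psi_{jk}=F_{jk}-F_{j-1,\lfloor k/2\rfloor},\qquad \chi_{jk}(y)=F(k+1-2^jy)-F_{jk}(y).$$

We call $\psi_{jk}$ and $\chi_{jk}$ the *factors* of order $j$ at position $k$. The only factor of order $0$ is $\psi_{00}=1$. Each factor $\varphi$ is a difference of two continuous nonincreasing functions with values in $[0,1]$. The tails of $F$ and its derivatives give

$$|\varphi^{(i)}(y)|\le C_i\,2^{ij}(1+|2^jy-k|)^{-3},\qquad 0\le y\le1,\quad i\ge0.\tag{2.1}$$

Moreover, $\chi_{jk}$ is positive, and it exceeds an absolute positive constant on $[k2^{-j},(k+1)2^{-j}]$.

An *index* $a=(\varphi_1,\dots,\varphi_q)$ is a $q$-tuple of factors. Its *level* $|a|$ is one plus the largest of their orders. There are at most $2^{q(j+1)}$ indices of level $j$. The index $(1,\dots,1)$ is denoted by $o$.

**Definition 2.1.** A *pilot* is an entire function $\gamma$ on $\mathbb C^q$ which is real on $\mathbb R^q$. Let $\beta$ be the probability on $I$ with density proportional to $e^\gamma$, and let $T_1,\dots,T_q$ be its marginal distribution functions. Put

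$$f_a(x)=\prod_{l=1}^q\varphi_l(T_l(x_l)),\qquad m_a=\beta(|f_a|),\qquad
\sigma_a=\begin{cases}c_0\,m_a^r\,|a|^{-2q-3},&r\ge1,\\ c_0\exp(-|a|/m_a),&r=\omega.\end{cases}$$

The constant $c_0$ is fixed below. The functions $T_l$ and $f_a$ are entire, $\|f_a\|\le1$, and $0<m_a\le1$. Each $T_l(x_l)$ is uniform under $\beta$, so (2.1) yields

$$m_a\le C2^{-|a|},\qquad \sum_{|a|=j}|f_a|\le Cj^{q-1},\qquad \sum_{|a|=j}m_a\le Cj^{q-1}.\tag{2.2}$$

The constants here do not depend on the pilot.

A *letter* is either the symbol $*$ or a pair $(\theta,a)$ with $\theta=\pm2^{-i}$, $i=0,1,\dots$. Give the letters the weights

$$p(*)=c_1,\qquad p(\pm2^{-i},a)=c_1(i+1)^{-2}4^{-q|a|},$$

where $c_1$ is so small that the weights add up to at most $e^{-2q}/2$. A *word* $w$ is a finite string of letters. Its length is $|w|$, and $p(w)$ is the product of the weights of its letters. This is a description-length weighting, as in Barron and Cover (1991). We have

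$$\sum_wp(w)e^{2q|w|}\le2.\tag{2.3}$$

In both cases of Definition 2.1, $\sigma_a\le Cc_0m_a|a|^{-2q-3}$. We can therefore fix $c_0$ so that, for every pilot,

$$\sum_a\sigma_a\le\frac1{4q},\qquad \sigma_a\log\frac1{p(1,a)}\le\frac14\quad\text{for all }a.\tag{2.4}$$

A word $w$ determines a function $g_w$ and a pilot $\gamma_w$ as follows. Both are zero for the empty word, and the letters are read in order. The letter $(\theta,a)$ adds $\theta f_a$, computed from the current pilot, to the current function. The letter $*$ makes the current function the new pilot. From now on, $\beta,f_a,m_a,\sigma_a$ refer to $\gamma_w$.

**Definition 2.2.** Let $P$ be the law of independent variables $z=(z_a)$ with density $e^{-|y|}/2$. For a pair $(w,z)$, put

$$Z=\sum_a\sigma_az_af_a,\qquad g=g_w+Z,\qquad U=\max_I(g-\gamma_w)-\min_I(g-\gamma_w),\qquad V=\exp(e^U).$$

The prior $\Pi^{(r)}$ is the law of $\lambda=e^g$ when $(w,z)$ has the distribution proportional to $p(w)e^{-V}P(dz)$.

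The series $Z$ will produce the Gaussian fluctuations of the posterior at coarse scales. The letters will control the finer scales, and the penalty $V$ will keep the pilot close to $\nu$.

**Proposition 2.1.** *Under $\Pi^{(r)}$, the rate function is almost surely positive and in $C^r$. For $r=\omega$ it is entire.*

*Proof.* Fix $w$. By the Borel–Cantelli lemma, $\sup_a|z_a|/|a|<\infty$ almost surely. Let $Z_j$ be the part of $Z$ at level $j$. In this proof, constants may depend on $(w,z)$.

For real $r$, (2.1) and (2.2) bound the derivatives of order $i$ of $Z_j$ by $C_i2^{j(i-r)}j^{-2}$. Interpolating between two consecutive orders, we get $\|Z_j\|_{C^r}\le Cj^{-2}$, which is summable.

For $r=\omega$ we have $\sigma_a\le c_0\exp(-cj2^j)$ at level $j$. On any compact subset of $\mathbb C^q$ we have $|f_a|\le\exp(C2^j)$. Thus $\sum Z_j$ converges locally uniformly on $\mathbb C^q$. □

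## 3. The Posterior for a Tie-free Sample

In this section the prior is $\Pi^{(r)}$, and we regard the posterior as a law for $(w,z)$. The likelihood is $L(g)=\exp\{S(g)-n\int_Ie^g\}$. Put

$$A=\sum_wp(w)L(g_w),\qquad A_1=\sum_wp(w)\int L(g)\,dP,\qquad A_2=\sum_wp(w)\int e^{-V}L(g)\,dP.$$

We shall use the fact that

$$\int\exp\Big(\sum_a\kappa_a|z_a|\Big)dP=\prod_a(1-\kappa_a)^{-1}\le\exp\Big(2\sum_a\kappa_a\Big),\qquad0\le\kappa_a\le\tfrac12.\tag{3.1}$$

**Proposition 3.1.** *For every tie-free sample, $A$, $A_1$ and $A_2$ are positive and finite. In particular, the posterior is defined.*

*Proof.* Enclose the points $x\in S$ in boxes $I_x\subset I$ of positive volume whose projections on each axis are disjoint. Each factor has total variation at most $2$. Hence the oscillations of $f_a$ on these boxes add up to at most $2q$, for every pilot. With $y_x=\inf_{I_x}g$, it follows that

$$\log L(g)\le\sum_{x\in S}\big(y_x-n\operatorname{vol}(I_x)e^{y_x}\big)+2q|w|+2q\sum_a\sigma_a|z_a|.$$

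The first sum has an upper bound independent of $(w,z)$. Finiteness now follows from (2.3), (2.4) and (3.1). Positivity is clear. □

Fix $M\ge1$. Until the end of the proof of Theorem 4.1, the sample is tie-free, $S(I)\le Mn$, and $n\ge n_0(q,r,M)$. Write $D=D_n$ and $\Lambda=\log D$. Constants $C$ depend only on $q,r,M$. The notation

$$x\preceq y\quad\text{means}\quad x\le C\Lambda^by,$$

where $b$ depends only on $q$ and $r$. Since $r\ge1$ or $r=\omega$,

$$\log\log n\le C\Lambda,\qquad D\le n^{1/3},\qquad n^{-1/2}D(\log n)^{q+1}\preceq D^{-1/2}.\tag{3.2}$$

The first lemma is the main step. It says that no such sample can pull $\nu$ far from its pilot.

**Lemma 3.1.** *$E_ne^V\le e^H$ for a number $H\preceq D\log n$.*

*Proof.* Since $E_ne^V=A_1/A_2$, we compare both terms with $A$.

Put $\epsilon=(D/n)^{1/2}$, and let $\epsilon_a$ be the largest power of two not exceeding $\epsilon|a|^{-q-1}$. By (2.2), $\sum_a\epsilon_a|f_a|\le C_2\epsilon$. Let $v$ be a power of two in $[C_2^2\epsilon^2/2,\,C_2^2\epsilon^2]$. Then $nv\le CD$ and $\log(1/p(-v,o))\le C\Lambda$.

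If a random function $\Delta$ has mean zero and $\|\Delta\|\le C_2\epsilon$, Hoeffding's lemma gives $Ee^{\Delta(x)-v}\le1$ for all $x$. Hence, for any continuous $g'$,

$$\log L(g')\le E\log L(g'+\Delta-v)+Mnv.\tag{3.3}$$

For a given pilot, call $a$ *large* if $m_a\ge1/(D\Lambda^2)$, and *small* otherwise. By (2.2), large indices have level at most $C\Lambda$, and their number is $\preceq D$. For small indices,

$$\sigma_a\le C\epsilon Dm_a|a|^{-2q-3}.$$

For real $r$, this holds because $\epsilon=D^{-r}$ and $(Dm_a)^r\le Dm_a$. For $r=\omega$, it holds because $|a|/m_a\ge\log n$, so that $\sigma_a\le c_0n^{-1/2}\exp(-|a|/(2m_a))$. Using (2.2) again, we get

$$\sup_{a\text{ small}}\frac{|a|\sigma_a}{\epsilon_a}\le\frac C{\Lambda^2},\qquad\sum_{a\text{ small}}\frac{|a|\sigma_a}{\epsilon_a}\le CD.\tag{3.4}$$

*Lower bound for $A_2$.* Keep only the words of the form $w'=w\,(-v,o)\,*$. For these, $g_{w'}=\gamma_{w'}=g_w-v$. With the scales of this pilot, let $\mathcal E=\{\sigma_a|z_a|\le\epsilon_a\text{ for all }a\}$. Since $1-e^{-y}\ge y/(1+y)$,

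$$-\log P(\mathcal E)\le\sum_a\log(1+\sigma_a/\epsilon_a)\preceq D\log n.$$

Indeed, each large index contributes at most $C\log n$, and (3.4) covers the others.

On $\mathcal E$ we have $\|Z\|\le C_2\epsilon$ and $V\le3$. Given $\mathcal E$, the function $Z$ has mean zero. By Jensen's inequality and (3.3),

$$\int e^{-V}L(g_{w'}+Z)\,dP\ge e^{-3-Mnv}P(\mathcal E)L(g_w).$$

Multiplying by $p(w')$ and summing over $w$, we obtain $\log(A/A_2)\preceq D\log n$.

*Upper bound for $A_1$.* Fix $(w,z)$. Round the numbers $\sigma_az_a$ independently and at random to one of the two nearest multiples of $\epsilon_a$, so that the result $\xi_a$ has mean $\sigma_az_a$. Then $E|\xi_a|=\sigma_a|z_a|$.

Form a random word $u$ which spells $\sum\xi_af_a$ as follows. For small $a$, use $|\xi_a|/\epsilon_a$ copies of $(\pm\epsilon_a,a)$. For large $a$, use $\lfloor|\xi_a|\rfloor$ copies of $(\pm1,a)$, and at most $C\log n$ further letters for the binary digits of the fractional part. Finish with $(-v,o)$.

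Each letter used for the index $a$ has $\log(1/p)\le C\Lambda|a|$. Therefore

$$2E\log\frac1{p(u)}\le H_1+\sum_a\kappa_a|z_a|,\qquad H_1\preceq D\log n,$$

where $\kappa_a=C\Lambda|a|\sigma_a/\epsilon_a$ for small $a$, and $\kappa_a=2\sigma_a\log(1/p(1,a))$ for large $a$. By (2.4) and (3.4), $\kappa_a\le1/2$ and $\sum\kappa_a\preceq D$. In particular, for $P$-almost all $z$, the word $u$ is almost surely finite.

As $u$ contains no $*$, we have $g_{wu}=g+\Delta-v$ with $\Delta=\sum(\xi_a-\sigma_az_a)f_a$. Thus (3.3) gives

$$\begin{aligned}L(g)&\le\exp\Big(Mnv+2E\log\frac1{p(u)}\Big)\exp E\log\big[p(u)^2L(g_{wu})\big]\\
&\le\exp\Big(Mnv+H_1+\sum_a\kappa_a|z_a|\Big)\sum_{u'}p(u')^2L(g_{wu'}),\end{aligned}$$

where $u'$ ranges over all words. The last sum does not depend on $z$, and

$$\sum_wp(w)\sum_{u'}p(u')^2L(g_{wu'})=\sum_{u'}p(u')\sum_wp(wu')L(g_{wu'})\le2A.$$

Integrating in $z$ by (3.1), we obtain $\log(A_1/A)\preceq D\log n$. □

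Put $Y_a=X_n(f_a)$. We bound these variables by shifting the log rate function, a device used by Rivoirard and Rousseau (2012) and Castillo and Nickl (2014). Here the shift is made by appending a letter.

**Lemma 3.2.** *We have $E_n\nu(I)^2\le C$. There is an event $G$ with $\Pi_n(G^c)\le Cn^{-4}$ such that*

(a) *$\nu\le C\Lambda\beta$ on $G$;*

(b) *for $j\ge1$, $m>0$ and $1\le s\le n^{1/4}$, with $\max\emptyset=0$,*

$$E_n\big[1_G\max\{|Y_a|:|a|=j,\ m_a\le m\}\big]\preceq\frac js+sm+\frac{D\log n}{\sqrt n}.$$

*Proof.* Appending a fixed letter $(\theta,a)$ is an injective map on words. It leaves the pilot and $Z$ unchanged, and it replaces $g$ by $g+\theta f_a$. Let $V'$ be the resulting penalty. The words ending in this letter have posterior probability at most one, so

$$E_n\exp\{\theta S(f_a)-n\nu(e^{\theta f_a}-1)-(V'-V)\}\le1/p(\theta,a).\tag{3.5}$$

For the letter $(-1,o)$ we have $V'=V$, and (3.5) gives $E_ne^{n\nu(I)/2}\le Ce^{Mn}$. By Jensen's inequality, $E_ne^{\nu(I)/2}\le C$, which bounds the second moment. Let

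$$G=\{V\le H+4\log n,\ \ \nu(I)\le2M+2\}.$$

Markov's inequality and Lemma 3.1 give $\Pi_n(G^c)\le Cn^{-4}$. On $G$ we have $e^U=\log V\le C\Lambda$. Since $\nu\le\nu(I)e^U\beta$, this proves (a).

For (b), choose a power of two $|\theta|$ such that $s'=|\theta|\sqrt n$ lies in $(s/2,s]$. Then $|\theta|\le n^{-1/4}$. On $G$,

$$\log V'\le e^{2|\theta|}\log V\le\log V+C|\theta|\Lambda.$$

Hence $V'-V\le C|\theta|\Lambda V\le s'\eta$ on $G$, for a constant $\eta\preceq n^{-1/2}D\log n$.

Now use (a) and the inequality $e^y-1-y\le y^2$ for $|y|\le1$. On $G\cap\{m_a\le m\}$, the exponent in (3.5) is at least

$$s'\big(-\operatorname{sgn}(\theta)Y_a-C\Lambda sm-\eta\big).$$

Let $Y^*$ be the maximum in (b). Summing (3.5) over both signs and all indices of level $j$, we find

$$E_n\exp\{s'1_G(Y^*-C\Lambda sm-\eta)\}\le1+C(\log n)^2\,8^{qj}\le e^{C(j+\Lambda)}.$$

Jensen's inequality gives (b). □

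We now separate the coarse scales from the fine ones. For a given pilot, let

$$\mathcal F=\{a:m_a\ge\Lambda^2/D\}.$$

By (2.2) and Definition 2.1,

$$1\le\#\mathcal F\preceq D,\qquad\text{and}\qquad2^{|a|}\le CD,\quad1/\sigma_a\preceq(n/D)^{1/2}\quad\text{for }a\in\mathcal F.\tag{3.6}$$

For $r=\omega$, the last bound holds because $\exp(|a|/m_a)\le n^{C/\Lambda}\le n^{1/3}$.

Let $J=\lfloor\log_2n\rfloor$. For $t\in I$, put $k(l,j)=\min(\lfloor2^jT_l(t_l)\rfloor,2^j-1)$. Let $\mathcal A(t)$ be the set of indices $(\psi_{j_l,k(l,j_l)})_{l\le q}$ with $0\le j_1,\dots,j_q\le J$. It contains at most $qj^{q-1}$ indices of level $j$. Define

$$\Psi_t=\sum_{a\in\mathcal A(t)\cap\mathcal F}f_a,\qquad R_t=1_{[0,t]}-\Psi_t.$$

By (3.6), the sum $\Psi_t$ has at most $C\Lambda^q$ terms, so $\|R_t\|\preceq1$. As $t$ varies, at most $(CD)^q$ different functions $\Psi_t$ occur.

**Lemma 3.3.** *For every pilot, $\sup_t\beta(|R_t|)\preceq1/D$. Moreover,*

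$$E_n\sup_t|X_n(R_t)|\preceq D^{-1/2},\qquad E_n\|X_n\|\preceq1.$$

*Proof.* The sum $\Phi_t=\sum_{a\in\mathcal A(t)}f_a$ telescopes to $\prod_lF_{J,k(l,J)}(T_l(x_l))$. By the tails of $F$ and the lower bound on $\chi_{Jk}$,

$$|1_{[0,t]}-\Phi_t|(x)\le C\sum_l\sum_k(1+|k-k(l,J)|)^{-3}\chi_{Jk}(T_l(x_l)).\tag{3.7}$$

Each $\chi_{Jk}(T_l(x_l))$ is a positive $f_a$ of level $J+1$. It has $m_a\le C/n$, so $a\notin\mathcal F$. Consequently,

$$\beta(|R_t|)\le\frac Cn+\sum_jqj^{q-1}\min(\Lambda^2/D,\,C2^{-j})\preceq\frac1D.$$

Let $Y_j^*=\max\{|Y_a|:|a|=j,\ a\notin\mathcal F\}$. For the functions $f_a$ in (3.7), Lemma 3.2(a) gives

$$\sqrt n(\nu+\bar N)(f_a)\le2\sqrt n\,\nu(f_a)+|Y_a|\le C\Lambda n^{-1/2}+Y_{J+1}^*\quad\text{on }G.$$

Therefore, on $G$,

$$\sup_t|X_n(R_t)|\le C\Lambda n^{-1/2}+C\sum_{j\le J+1}j^{q-1}Y_j^*.$$

For $j\le J+1$, put $s_j=\max(D^{1/2},2^{(j-1)/4})\le n^{1/4}$. An index of level $j$ outside $\mathcal F$ has $m_a\le C\Lambda^2s_j^{-2}$. By Lemma 3.2(b) with $s=s_j$, and by (3.2),

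$$E_n1_G\sup_t|X_n(R_t)|\preceq\sum_{j\le J+1}\frac{j^q}{s_j}+\frac{D(\log n)^{q+1}}{\sqrt n}\preceq D^{-1/2}.$$

Lemma 3.2(b) with $s=m=1$ and $j\le C\Lambda$ also gives $E_n1_G\sup_t|X_n(\Psi_t)|\preceq1$.

Both suprema are always $\preceq\sqrt n(\nu(I)+M)$. By the Cauchy–Schwarz inequality, the event $G^c$ contributes $\preceq n^{-3/2}$ to their expectations. □

## 4. The Rate of Convergence of the Posterior Distributions

The upper bound makes no assumption on how the sample was generated.

**Theorem 4.1.** *Let $q\ge1$, let $r\ge1$ or $r=\omega$, and use the prior $\Pi^{(r)}$. There is $b=b(q,r)$ with the following property. For each $M\ge1$ there are $C$ and $n_0$ such that*

$$d(X_n,W_\mu)\le C(\log D_n)^b\big(D_n^{-1/2}+D_n\|\bar N-\mu\|\big)$$

*for all $n\ge n_0$, all tie-free samples with $S(I)\le Mn$, and all continuous $\mu$ with $\mu(I)\le M$.*

*Proof.* Put $\delta=n^{-1/2}+\|\bar N-\mu\|$. Lemma 3.3 gives $E_n\|\nu-\mu\|\preceq\delta$. Since $Dn^{-1/2}\le D^{-1/2}$, it suffices to prove that $d(X_n,W_\mu)\preceq D^{-1/2}+D\delta$. Take $W_\mu$ independent of $(w,z)$.

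*The covariances.* Consider the products $f(x)=\prod_lh_l(x_l)$ of nonincreasing left continuous functions with values in $[0,1]$. Each such $f$ is a mixture of indicators $1_{[0,t]}$ with total weight at most one, so $|(\nu-\mu)(f)|\le\|\nu-\mu\|$. This class is closed under multiplication and contains the indicators $1_{[0,t]}$. Each $f_a$ is a signed sum of $2^q$ of its members. Hence

$$|(\nu-\mu)(f_af_{a'})|\le4^q\|\nu-\mu\|,\qquad|(\nu-\mu)(R_t^2)|\preceq\|\nu-\mu\|.\tag{4.1}$$

*The fine scales of $W_\mu$.* Let $\rho^2=\sup_t\mu(R_t^2)$. This quantity depends only on $w$ and is always $\preceq1$. On $G$, Lemmas 3.2(a) and 3.3 give $\nu(R_t^2)\preceq1/D$. By (4.1), therefore, $E_n\rho^2\preceq D^{-1}+\delta$.

Cutting the marginals of $\mu$ into pieces of mass at most $y^2/q$ shows that $\{R_t\}$ can be covered by $\mathcal N(y)\le(CD)^q(1+1/y)^{2q}$ balls of radius $y$ in $L^2(\mu)$. Given $w$, the entropy bound of Dudley (1967) yields

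$$E\sup_t|W_\mu(R_t)|\le C\int_0^\rho\sqrt{\log2\mathcal N(y)}\,dy\le C\Lambda^{1/2}(\rho+D^{-1}).$$

Averaging over $w$, we get

$$E_nE\sup_t|W_\mu(R_t)|\preceq D^{-1/2}+\delta^{1/2}\preceq D^{-1/2}+D\delta.\tag{4.2}$$

*The coarse scales.* Condition on $w$. Let $Y=(Y_a)_{a\in\mathcal F}$ and $\Gamma=(W_\mu(f_a))_{a\in\mathcal F}$. Given the other coordinates, $z_a$ has posterior density proportional to $e^{-|z_a|-V}L(g)$. Furthermore,

$$\frac{\partial\log L}{\partial z_a}=-\sigma_a\sqrt n\,Y_a,\qquad\frac{\partial Y_{a'}}{\partial z_a}=\sigma_a\sqrt n\,\nu(f_af_{a'}),\qquad\Big|\frac{\partial V}{\partial z_a}\Big|\le2\sigma_aV\log V\quad\text{a.e.}$$

Lemma 3.1 gives $\Pi_n(V>H+y)\le e^{-y}$, so $E_nV\log V\preceq D\log n$.

Let $\phi$ be as in Proposition 1.1. The function $\phi(Y)e^{-|z_a|-V}L(g)$ is locally Lipschitz in $z_a$. Since $V\log V$ and $\nu(I)$ have finite posterior means, this function and its derivative are integrable in $z_a$ for almost all values of the other coordinates. The derivative therefore integrates to zero. This is (1.2), with

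$$\tau_{aa'}=\nu(f_af_{a'}),\qquad B_a=\frac{\operatorname{sgn}z_a+\partial V/\partial z_a}{\sigma_a\sqrt n}.$$

By (3.6) and (3.2),

$$E_n\max_{a\in\mathcal F}|B_a|\preceq D^{-1/2}+n^{-1/2}D\log n\preceq D^{-1/2}.$$

Let $h$ be a 1-Lipschitz functional. Define $h_w(y)$ as the value of $h$ at the function $t\mapsto\sum_{a\in\mathcal A(t)\cap\mathcal F}y_a$. Then $h_w$ is $C\Lambda^q$-Lipschitz for the maximum norm. Apply Proposition 1.1 given $w$, with $k=\#\mathcal F\preceq D$ and $\eta=D^{-1/2}$, and then average over $w$. With (4.1), this gives

$$|E_nh_w(Y)-E_nEh_w(\Gamma)|\preceq D^{-1/2}+D\delta.$$

Finally,

$$|h(X_n)-h_w(Y)|\le\sup_t|X_n(R_t)|,\qquad|h(W_\mu)-h_w(\Gamma)|\le\sup_t|W_\mu(R_t)|.$$

Lemma 3.3 and (4.2) complete the proof. □

**Theorem 4.2.** *Let $r\ge1$ or $r=\omega$, and use the prior $\Pi^{(r)}$. There is $b=b(q,r)$ such that, for every finite continuous true intensity measure $\mu_0$ and almost all sample sequences,*

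$$d(X_n,W_{\mu_0})=\begin{cases}O\big(n^{-1/(4r+2)}(\log n)^b\big),&r\ge1,\\[2pt] O\big((\log n)^{-1/2}(\log\log n)^b\big),&r=\omega.\end{cases}$$

*The expectation of $d_0(X_n,W_{\mu_0})$ obeys the same bound, uniformly over the continuous $\mu_0$ with $\mu_0(I)\le M$. Both statements remain true if $\nu$ is centered at its posterior mean.*

*Proof.* Suppose $\mu_0\ne0$, the other case being immediate from Theorem 4.1. The points of $S$ may be taken as the first $S(I)$ terms of an i.i.d. sequence with law $\mu_0/\mu_0(I)$, independent of the Poisson counts.

Let $e_k$ be the uniform error of the empirical distribution function of $k$ such points. Kiefer (1961) proved that $\Pr(\sqrt k\,e_k>y)\le C_qe^{-y^2}$, and that $e_k=O((\log\log k/k)^{1/2})$ almost surely. Together with the variance and the law of the iterated logarithm of $S(I)$, this gives

$$E\|\bar N-\mu_0\|\le Cn^{-1/2},\qquad\|\bar N-\mu_0\|=O\big((\log\log n/n)^{1/2}\big)\quad\text{a.s.}$$

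If $\mu_0(I)\le M$, then $S(I)\le2Mn$ eventually, almost surely. For each $n$, this inequality fails with probability at most $1/(Mn)$. Now apply Theorem 4.1 with $2M$, using (3.2) and $d_0\le1$.

Evaluation at a point is 1-Lipschitz, so $\|E_nX_n\|\le d(X_n,W_{\mu_0})$. Centering at the posterior mean therefore at most doubles $d$. □

*Remark.* Continuity cannot be dropped. If $\mu_0$ charges a hyperplane $\{x_l=c\}$, then $\|\nu-\bar N\|$ is eventually bounded away from zero, uniformly over all $\nu$ which have a rate function.

## 5. The Lower Bounds

We now allow an arbitrary prior and an arbitrary centering. The proof combines the martingale argument of Doob (1949) with a dimension count of the kind used for the widths of Wiener measure (Maiorov (1993)).

**Theorem 5.1.** *Let $r>0$ or $r=\omega$, and let $\Pi$ be any prior on the nonnegative functions in $C^r$, not depending on $n$. For $\Pi$-almost every $\lambda_0\not\equiv0$ there is $c>0$ such that, for almost all sample sequences from $\mu_0(dx)=\lambda_0(x)\,dx$,*

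$$\liminf_{n\to\infty}\ D_n^{1/2}\ \inf_Q\ d_0\big(\sqrt n(\nu-Q),\,W_{\mu_0}\big)\ge c.$$

*Here $\nu$ has the posterior distribution, and $Q$ ranges over all bounded functions on $I$.*

*Proof.* For a function $x$ on $I$, write $x^\circ(y)=x(y,1,\dots,1)$. Let $e_m(\lambda)$ be the uniform distance from $\nu^\circ$ to the polynomials of degree less than $m$. The function $\nu^\circ$ is in $C^{r+1}$, or is analytic. By the theorems of Jackson and Bernstein (see DeVore and Lorentz (1993)), there is an integer $B=B(\lambda)$ such that, for all $m\ge1$,

$$e_m(\lambda)\le Bm^{-r-1}\quad(r>0),\qquad\qquad e_m(\lambda)\le Be^{-m/B}\quad(r=\omega).$$

Let $K_B$ be the set of $\lambda$ for which this holds with a given $B$. By the strong law, $\lambda$ is almost surely a function of the sample sequence. The martingale convergence theorem then gives $\Pi_n(K_B)\to1_{K_B}(\lambda_0)$ almost surely, for all $B$ and $\Pi$-almost all $\lambda_0$.

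Fix such a $\lambda_0\not\equiv0$, and fix $B$ with $\lambda_0\in K_B$. Put

$$s=\mu_0(I),\qquad m=\lceil C_0D_n\rceil,\qquad\epsilon=\tfrac1{16}(s/m)^{1/2}.$$

If $C_0$ is large enough, then $\sqrt n\,e_m\le\epsilon$ on $K_B$ for all large $n$.

Given $Q$, let $\rho(x)$ be the uniform distance from $(x+\sqrt n\,Q)^\circ$ to the polynomials of degree less than $m$. The functional $\rho$ is 1-Lipschitz, and $\rho(\sqrt n(\nu-Q))\le\epsilon$ on $K_B$.

Cut $[0,1]$ into $2m$ intervals of equal mass for the first marginal of $\mu_0$. The increments of $W_{\mu_0}^\circ$ over these intervals are independent $N(0,s/(2m))$ variables. As $\pi$ ranges over the polynomials of degree less than $m$, the increment vectors of $\pi-\sqrt n\,Q^\circ$ form an affine subspace of $\mathbb R^{2m}$ of dimension at most $m$.

The squared Euclidean distance from the Gaussian vector to this subspace is $s/(2m)$ times a noncentral chi-square variable with at least $m$ degrees of freedom. It therefore exceeds $s/4$ with probability tending to one, uniformly in $Q$. A function bounded by $\rho$ has an increment vector of squared length at most $8m\rho^2$. Hence, with the same probability,

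$$\rho(W_{\mu_0})\ge\big(s/(32m)\big)^{1/2}\ge2\epsilon.$$

The functional $h=\min\{\epsilon,(\rho-\epsilon)^+\}$ now shows that $d_0\ge(1-o(1))\epsilon$, uniformly in $Q$. □

Theorems 4.2 and 5.1 together give the best rate stated in Sect. 1.

Lo's proof also gives posterior normality of $\nu(A)$ for each Borel set $A$. For a gamma prior with constant scale, this posterior concentrates at $\mu_0(A)$ at the rate $n^{-1/2}$. That property is lost under every prior on positive continuous rate functions, as a randomization in the manner of Devroye and Györfi (1990) shows.

**Proposition 5.1.** *Let $\Pi$ be a prior on positive continuous rate functions, and let $\delta_n\to0$. There are a Borel set $A$ and an intensity measure $\mu_0$, whose rate function takes values in $\{1/2,3/2\}$, such that*

$$\limsup_nE_{\mu_0}\Pi_n\{|\nu(A)-\mu_0(A)|>\delta_n\}\ge1/2.$$

*Proof.* Let $I_k=\{2^{-k}<x_1\le2^{1-k}\}$, and choose $n_k\uparrow\infty$ with $\delta_{n_k}\le2^{-k-3}$. Cut $I_k$ into $L_k$ equal slabs. Let $s(x)$ be given by independent fair signs on all these slabs, and let $\varepsilon_1,\varepsilon_2,\dots$ be further independent fair signs. Put

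$$\lambda_0=1+s/2,\qquad A=\bigcup_k\{x\in I_k:s(x)=\varepsilon_k\}.$$

Draw a sample of size $n_k$ from $\lambda_0$, and then draw $\nu$ from the posterior. Compare this experiment with the one in which the sample has rate $1$ and is independent of $s$.

In the second experiment, given $\nu$, the variable $\nu(s1_{I_k})$ has mean zero, and its variance tends to zero as $L_k\to\infty$. The likelihood ratio of the first experiment to the second is at most $(3/2)^{S(I)}e^{n_k/2}$, which is integrable. Thus $\nu(s1_{I_k})\to0$ in probability in the first experiment too, uniformly in the other $L_i$. On the other hand, $\mu_0(s1_{I_k})\to2^{-k-1}$ in probability.

Choose $L_k$ so that $|(\nu-\mu_0)(s1_{I_k})|>2^{-k-2}$ with probability at least $1-1/k$. Reversing $\varepsilon_k$ changes $(\nu-\mu_0)(A)$ by $\pm(\nu-\mu_0)(s1_{I_k})$. Hence $|(\nu-\mu_0)(A)|>\delta_{n_k}$ with probability at least $(1-1/k)/2$. The reverse Fatou lemma gives a choice of signs with the required property. □

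## 6. Applications

In this section the prior is $\Pi^{(r)}$, with $r\ge1$ or $r=\omega$.

*(a) The Bayes Estimate.* Under quadratic loss, the Bayes estimate of the intensity measure is $\hat\nu=E_n\nu$. For $n\ge n_0$ and every tie-free sample with $S(I)\le Mn$,

$$\|\hat\nu-\bar N\|\le C(\log D_n)^b(nD_n)^{-1/2}.\tag{6.1}$$

To see this, spread each atom of $\bar N$ uniformly over its box $I_x$ from Proposition 3.1, and call the resulting measure $\mu$. A rectangle $[0,t]$ cuts at most $q$ of these boxes, so $\|\bar N-\mu\|\le q/n$. Now use $\|E_nX_n\|\le d(X_n,W_\mu)$ and Theorem 4.1.

For real $r$, the bound in (6.1) is $n^{-(r+1)/(2r+1)}$ up to logarithms. Lo's estimate $(\alpha+S)/(\theta+n)$, for the gamma prior with shape $\alpha$ and scale $1/\theta$, is within $O(1/n)$ of $\bar N$. The two Bayes estimates therefore differ by $o(n^{-1/2})$ uniformly over these samples, even when our prior selects only entire rate functions.

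*(b) Credible Bands.* Let $\mu_0\ne0$ be finite and continuous, and let $0<\pi<1$. Let $\rho_n$ be the posterior $\pi$-quantile of $\sqrt n\|\nu-\hat\nu\|$. The distribution function of $\|W_{\mu_0}\|$ is continuous and strictly increasing on $[0,\infty)$ (Tsirel'son (1975)). By Theorem 4.2, $\rho_n$ converges almost surely to its $\pi$-quantile.

The process $\sqrt n(\bar N-\mu_0)$ converges weakly to $W_{\mu_0}$ (see Bickel and Wichura (1971)). By (6.1), so does $\sqrt n(\hat\nu-\mu_0)$. Consequently, the band $\hat\nu(t)\pm\rho_n/\sqrt n$ contains $\mu_0(t)$ for all $t\in I$ with probability tending to $\pi$. This includes true measures which are singular with respect to every measure that the prior can select.

## References

Agapiou, S., Castillo, I.: Heavy-tailed Bayesian nonparametric adaptation. Ann. Statist. **52**, 1433–1459 (2024)

Barron, A.R., Cover, T.M.: Minimum complexity density estimation. IEEE Trans. Inform. Theory **37**, 1034–1054 (1991)

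Bickel, P.J., Wichura, M.J.: Convergence criteria for multiparameter stochastic processes and some applications. Ann. Math. Statist. **42**, 1656–1670 (1971)

Castillo, I.: Pólya tree posterior distributions on densities. Ann. Inst. H. Poincaré Probab. Statist. **53**, 2074–2102 (2017)

Castillo, I., Mismer, R.: Spike and slab Pólya tree posterior densities: adaptive inference. Ann. Inst. H. Poincaré Probab. Statist. **57**, 1521–1548 (2021)

Castillo, I., Nickl, R.: On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. Ann. Statist. **42**, 1941–1969 (2014)

Castillo, I., Rousseau, J.: A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann. Statist. **43**, 2353–2383 (2015)

DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Berlin: Springer 1993

Devroye, L., Györfi, L.: No empirical probability measure can converge in the total variation sense for all distributions. Ann. Statist. **18**, 1496–1499 (1990)

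Doob, J.L.: Application of the theory of martingales. In: Le Calcul des Probabilités et ses Applications. Paris: CNRS 1949

Dudley, R.M.: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. **1**, 290–330 (1967)

Kiefer, J.: On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. Pacific J. Math. **11**, 649–660 (1961)

Lo, A.Y.: Bayesian nonparametric statistical inference for Poisson point processes. Z. Wahrscheinlichkeitstheorie verw. Gebiete **59**, 55–66 (1982)

Lo, A.Y.: A large sample study of the Bayesian bootstrap. Ann. Statist. **15**, 360–375 (1987)

Lo, A.Y., Weng, C.-S.: On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. Ann. Inst. Statist. Math. **41**, 227–245 (1989)

Maiorov, V.E.: Average $n$-widths of the Wiener space in the $L_\infty$-norm. J. Complexity **9**, 222–230 (1993)

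Nourdin, I., Peccati, G., Viens, F.G.: Comparison inequalities on Wiener space. Stochastic Process. Appl. **124**, 1566–1581 (2014)

Ray, K., van der Vaart, A.: On the Bernstein–von Mises theorem for the Dirichlet process. Electron. J. Statist. **15**, 2224–2246 (2021)

Rivoirard, V., Rousseau, J.: Bernstein–von Mises theorem for linear functionals of the density. Ann. Statist. **40**, 1489–1523 (2012)

Rosa, P.: Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939 (2026)

Tsirel'son, V.S.: The density of the distribution of the maximum of a Gaussian process. Theory Probab. Appl. **20**, 847–856 (1975)
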